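# Spectrum degeneracy on infinitely branching lines: a density criterion, a lower bound, and sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns square integrable functions on locally finite metric trees. For finitely many branches, the functions with a spectrum gap on every branch are known to be dense. We determine how far this extends to infinite trees. On a tree without leaves, either the functions with a gap along every line are dense, or zero is the only such function. Density holds if and only if the set of ends is a countable union of sets whose growth functions have a convergent logarithmic integral. For the rooted binary tree with branching times $t_n$, the condition is $\sum 1/t_n<\infty$. This tree has a second threshold at $t_n\asymp n^2$, concerning approximation with gaps in a fixed frequency band. On rooted trees satisfying the criterion, the approximations can be chosen to be recoverable from equidistant samples on the root, given their spectral constraints. On some of these trees, a nonzero function with gaps on all branches cannot have a band-limited branch.

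## 1 Introduction

This paper deals with spectrum degeneracy for deterministic functions of finite energy on lines that may branch infinitely many times.

We first recall some results for a single line. A function with a spectrum gap is determined by its past; predictors for such functions are given in [2]. An oversampled band-limited function is determined by its past samples [7, 11]. A gap also restricts decay. By theorems of Levinson and Beurling, a nonzero function whose Fourier transform vanishes on an interval, or on a set of positive measure, cannot decrease too fast on a half-line [9, Ch. VII].

Dokuchaev [3] introduced spectrum degeneracy for systems of $m$ lines glued along half-lines. He proved that the functions with a gap on each branch are dense, with gaps centred at arbitrary distinct frequencies. He also obtained a sampling theorem for systems with one band-limited branch. The sequel [4] allows shifts and reversals of time, under restrictions on how the branches are connected. Both papers assume that $m$ is finite. Uncertainty principles on infinite trees, such as [6], concern the evolution generated by the Laplacian of the tree rather than Fourier transforms along its lines.

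The construction in [3] adds the same narrow-band correction to all branches. On an infinite tree, this correction is repeated on more and more edges, so it must decay quickly to have finite energy. This conflicts with its narrow spectrum. We show that for some trees no construction can avoid the conflict, and we describe these trees exactly (Theorems 1 and 2, Corollary 1). On all other trees, gaps of any given length can be created along all lines at once, including the lines that reverse the direction of time. For rooted trees, we also give a sharp lower bound for approximation with gaps in a given band, under symmetry and growth assumptions (Theorem 3), and we examine sampling (Theorem 4).

Several tools are borrowed. Common narrow-band corrections come from [3, 4], as does the observation that different paths need disjoint gaps. Lemma 1 is Ingham's construction [8]. Lemma 4 is an $L_2$ form of Beurling's theorem, with a proof adapted from [9]. The series (8) has the form used in the classical method of reflections. The critical role of the one-sided weight $e^{\sqrt t}$ on a single line, and its link with singular inner functions, are known from Atzmon [1] and Zarrabi [12]; see also Malman [10].

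## 2 Definitions

For $x\in L_2(\mathbf R)$, let $(\mathcal Fx)(\omega)=\int e^{-i\omega t}x(t)\,dt$. We call $x$ *degenerate* if $\mathcal Fx=0$ on a set of positive measure. A *spectrum gap* of $x$ is a nonempty open interval on which $\mathcal Fx=0$ almost everywhere. The uniqueness theorem for Hardy spaces [5, Ch. 11] gives:

**(U)** A degenerate function that vanishes on a half-line is zero.

For a weight $W$, we write $\|x\|_W^2=\int|x|^2W\,dt$, and $L_2(W)$ is the corresponding space. Indicator functions are denoted by $\mathbb I$, and $t_+=\max(t,0)$.

A *tree* $T$ is a connected metric graph without cycles, with closed edges of finite or semi-infinite length. It is always assumed to be locally finite, in the sense that each bounded set meets finitely many edges. The space $L_2(T)$ is taken with respect to length, and its norm is $\|\cdot\|$.

Fix a vertex $o$. An *end* is an isometric map $\xi:[0,\infty)\to T$ with $\xi(0)=o$. Put
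$$\xi\wedge\eta=\sup\{r:\ \xi(r)=\eta(r)\}.$$
This quantity takes finitely many values in each bounded interval. The set $\partial T$ of ends is compact in the metric $e^{-\xi\wedge\eta}$.

**Definition 1.** Two different ends $\eta,\xi$ are joined by a unique *line*. With $c=\xi\wedge\eta$, the *path* of $f\in L_2(T)$ along this line is
$$f_{\eta,\xi}(t)=\begin{cases}f(\eta(c-t)),&t<0,\\ f(\xi(c+t)),&t\ge0.\end{cases}$$

**Definition 2.** For nonempty $K\subset\partial T$, let $N_K(r)$ be the number of different points $\xi(r)$, $\xi\in K$. We call $K$ *thin* if it is empty or
$$\int_1^\infty\frac{\log N_K(r)}{r^2}\,dr<\infty .$$
A countable union of thin sets is called *$\sigma$-thin*.

These notions do not depend on $o$. Subsets, closures and finite unions of thin sets are thin.

**Definition 3.** A *rooted tree* is a tree without leaves with a distinguished semi-infinite edge at $o$. This edge is called the root and is identified with $(-\infty,0]$. Let $\Xi$ be the set of ends other than the end of the root. The line from the end of the root to $\xi\in\Xi$ is the *branch* $\xi$, and $f_\xi$ denotes the path of $f$ along it. We put $N(t)=N_\Xi(t)$ for $t>0$, and $N(t)=1$ for $t\le0$.

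A rooted tree is *symmetric* if all points with the same time coordinate have the same number of forward continuations. Choosing continuations uniformly then gives a probability measure $\mu$ on $\Xi$ such that
$$\|f\|^2=\int_\Xi\|f_\xi\|_N^2\,d\mu(\xi).\tag{1}$$

**Remark 1.** For finite $\Xi$, the family $\{f_\xi\}$ is a branching process of the kind studied in [3, 4], and $\|f\|$ is equivalent to the norm $\max_\xi\|f_\xi\|_2$ used there. As in [4], different branches may carry equal paths. The proof of Theorem 2 shows that, for degenerate paths, this is unavoidable when $\Xi$ is uncountable.

## 3 The main results

The first two theorems describe the sets of lines that can be degenerate simultaneously.

**Theorem 1.** *Let $T$ be a tree, let $E\subset\partial T$ be $\sigma$-thin, and let $\delta>0$. For any $f\in L_2(T)$ and $\varepsilon>0$, there is $\widehat f\in L_2(T)$ such that $\|f-\widehat f\|\le\varepsilon$ and $\widehat f_{\eta,\xi}$ has a spectrum gap of length $2\delta$ for all different $\eta,\xi\in E$.*

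**Theorem 2.** *Let $T$ be a tree, $f\in L_2(T)$, and $\eta\in\partial T$. The set of ends $\xi\ne\eta$ for which $f_{\eta,\xi}$ is nonzero and degenerate is $\sigma$-thin.*

**Corollary 1.** *Let $T$ be a tree without leaves.*

1. *If $\partial T$ is $\sigma$-thin, then, for each $\delta>0$, the functions with a spectrum gap of length $2\delta$ along every line are dense in $L_2(T)$.*
2. *If $\partial T$ is not $\sigma$-thin, then, for each end $\eta$, zero is the only function in $L_2(T)$ that is degenerate along all lines issuing from $\eta$.*

In particular, if a rooted tree carries one nonzero function of finite energy with degenerate branches, then it carries a dense set of them. Allowing measurable zero sets, or gaps of varying length, does not enlarge this class of trees.

**Example 1.** For a symmetric tree, $\Xi$ is $\sigma$-thin if and only if it is thin. Indeed, a countable cover by closed thin sets contains a set $K$ with $\mu(K)>0$, and then $N\le N_K/\mu(K)$.

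Consider the binary tree in which all branches split in two at times $0<t_1<t_2<\dots$, where $t_n\to\infty$. Here $N(t)=2^{\#\{n:\,t_n<t\}}$, so the criterion becomes
$$\sum_n 1/t_n<\infty .$$
Density holds for $t_n=n\log^2(n+1)$. For $t_n=n\log(n+1)$, and for $t_n=n$, only the zero function remains.

**Example 2.** Growth alone does not decide the question. Attach $m_j$ half-lines to $\mathbf R$ at each point $j=1,2,\dots$. The set of ends is countable, so density holds however fast $m_j$ grows.

**Remark 2.** Finite energy is essential in Corollary 1. On a rooted tree, a function with bounded support has finitely many different paths. Hence [3] provides approximations with gaps in the norm $\sup_\xi\|f_\xi\|_2$. If $\Xi$ is not $\sigma$-thin, every nonzero approximation of this kind has infinite energy.

In Theorem 1, the gaps are placed at high frequencies. The next theorem shows that this can be necessary. On a rooted tree, let $f^0(t)=e^t$ on the root and $f^0=0$ elsewhere. Let $D(\Omega)$ be the infimum of $\|f-f^0\|$ over all $f\in L_2(T)$ such that every $f_\xi$ has a spectrum gap meeting $[-\Omega,\Omega]$.

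**Theorem 3.** *Let $T$ be a rooted tree.*

1. *Suppose that $\log N(t)=o(\sqrt t)$ as $t\to\infty$. Then, for each nonempty open interval $J$, the functions with a spectrum gap inside $J$ on every branch are dense in $L_2(T)$.*
2. *Suppose that $T$ is symmetric and $\liminf_{t\to\infty}t^{-1/2}\log N(t)>0$. Then there is $C_1>0$ such that*
$$D(\Omega)\ge \frac{C_1}{1+\Omega}\qquad\text{for all }\Omega>0.$$
*If, in addition, $\Xi$ is thin, then $D(\Omega)\le C_2/(1+\Omega)$ for some $C_2$.*

The lower bound holds however short the gaps are.

**Example 3.** The binary tree with $t_n=n^p$ has three regimes.

| Exponent | Functions in $L_2(T)$ with a gap on every branch | $D(\Omega)$ |
|---|---|---|
| $p>2$ | dense, with gaps in any given interval | $0$ |
| $1<p\le2$ | dense, but not with gaps in a fixed bounded interval | $\asymp(1+\Omega)^{-1}$ |
| $0<p\le1$ | only zero | $\Vert f^0\Vert$ |

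We turn to sampling. As in [4], the spectral constraints are regarded as known when a function is recovered.

**Theorem 4.**

1. *Let $T$ be rooted, let $\Xi$ be $\sigma$-thin, and let $\xi_1\in\Xi$, $f\in L_2(T)$ and $\varepsilon>0$. There are $\tau>0$, a set $S\subset\mathbf R$ of finite measure, and nonempty open intervals $J_\xi$ such that the space*
$$V=\{g\in L_2(T):\ \mathcal Fg_{\xi_1}=0\text{ outside }S,\quad \mathcal Fg_\xi=0\text{ on }J_\xi\text{ for all }\xi\in\Xi\}$$
*contains a function within distance $\varepsilon$ of $f$ and has the following property. Each $g\in V$ is continuous on the root and, for any integer $s\le0$, is uniquely determined in $V$ by the root samples $\{g(\tau k)\}_{k<s}$.*
2. *There is a rooted tree with $\sigma$-thin $\Xi$ on which zero is the only function in $L_2(T)$ that has a spectrum gap on every branch and is band-limited on some branch.*

Thus approximation in $L_2(T)$ by functions recoverable from samples holds on every rooted tree allowed by Corollary 1. The band-limited branch used for this purpose in [3, 4] cannot be retained in general.

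## 4 Proofs

Call a weight $W:\mathbf R\to[1,\infty)$ *admissible* if it is even, nondecreasing on $[0,\infty)$, and $\int_1^\infty t^{-2}\log W(t)\,dt<\infty$.

**Lemma 1.** *For an admissible $W$ and $\delta>0$, there is an entire function $\phi$ such that $0\le\mathcal F\phi\le1$, $\mathcal F\phi=1$ on $[-\delta,\delta]$, $\mathcal F\phi=0$ outside $[-2\delta,2\delta]$, and*
$$|\phi(t+iy)|+|\phi'(t+iy)|\le\frac{Ce^{2\delta|y|}}{(1+|t|)^2\,W(2t)}.\tag{2}$$

*Proof of Lemma 1.* Put $W_1(t)=(2+t)^2W(2t+2)$ and $p_k=\inf\{t\ge1:W_1(t)\ge e^k\}$. Then
$$\sum_{k\ge1}\frac1{p_k}=\int_1^\infty\frac{\#\{k\ge1:p_k<t\}}{t^2}\,dt\le\int_1^\infty\frac{\log W_1(t)}{t^2}\,dt<\infty .$$
Choose $k_0$ with $\sum_{k\ge k_0}e/p_k<\delta/2$, and set
$$\phi(z)=\frac{\sin(3\delta z/2)}{\pi z}\prod_{k\ge k_0}\frac{\sin(ez/p_k)}{ez/p_k}.$$
Its transform is the convolution of $\mathbb I_{[-3\delta/2,3\delta/2]}$ with a probability measure on $(-\delta/2,\delta/2)$.

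We have $|z^{-1}\sin z|\le e^{|\operatorname{Im}z|}\min(1,|z|^{-1})$. If $|t|\ge1$, then $p_k\le|t|$ for all $k\le\log W_1(|t|)$. Hence $|\phi(t+iy)|\le Ce^{2\delta|y|}/W_1(|t|)$. Cauchy's estimate on circles of radius one gives (2). $\square$

For such $\phi$, let $\Phi^\omega$ be convolution with $e^{i\omega t}\phi(t)$. It is a contraction on $L_2(\mathbf R)$, and $\|\Phi^\omega x\|_2\to0$ as $\omega\to\infty$.

**Lemma 2.** *Let $W,\delta,\phi$ be as in Lemma 1.*

*(a) Let $b>0$, and let $x\in L_2(\mathbf R)$ vanish on $(b,\infty)$. Then $\int_0^\infty|\Phi^\omega x|^2W\,dt\le C\|x\|_2^2$, with $C$ independent of $x$ and $\omega$. This integral tends to zero as $\omega\to\infty$. If $x$ vanishes outside $[-b,b]$, both statements hold for the integral over $\mathbf R$.*

*(b) For each interval $I$, bounded or not, there is a nonincreasing function $\gamma$, tending to zero at infinity, such that*
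$$\|\Phi^\omega(\mathbb I_Ig)\|_W\le\gamma(|\omega-\nu|)\,\|g\|_2$$
*whenever $|\omega-\nu|>4\delta$ and $\mathcal Fg=0$ outside $[\nu-2\delta,\nu+2\delta]$.*

The norm on the right in (b) is unweighted. This will allow us to iterate corrections without assuming any regularity of $W$.

*Proof of Lemma 2.* Let $\rho(t)=\int_{|s|>|t|/2}|\phi(s)|^2ds$. By (2), $\rho W$ is integrable. If $x$ vanishes on $(b,\infty)$, the Cauchy–Schwarz inequality gives
$$|\Phi^\omega x(t)|^2\le\rho(t)\|x\|_2^2,\qquad t\ge2b.\tag{3}$$
The same bound holds for $t\le-2b$ if $x$ vanishes on $(-\infty,-b)$. For any $R\ge2b$, (3) yields
$$\int_0^\infty|\Phi^\omega x|^2W\,dt\le W(R)\|\Phi^\omega x\|_2^2+\|x\|_2^2\int_R^\infty\rho W\,dt .$$
This estimate and its reflection prove (a).

In (b), we have $\Phi^\omega g=0$, so by linearity it suffices to take $I=(-\infty,d)$. Then
$$v:=\Phi^\omega(\mathbb I_{(-\infty,d)}g)=-\Phi^\omega(\mathbb I_{(d,\infty)}g).$$
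Use the first expression for positive $t$ and the second for negative $t$. This gives $|v(t)|^2\le\rho(t)\|g\|_2^2$ for $|t|\ge2|d|$.

Write $g(s)=e^{i\nu s}g_0(s)$, so that $\|g_0'\|_2\le2\delta\|g\|_2$. Integration by parts gives
$$|v(t)|\le\frac2{|\omega-\nu|}\int\big|\partial_s\big(\phi(t-s)g_0(s)\big)\big|\,ds\le\frac{C\|g\|_2}{|\omega-\nu|}.$$
Therefore we can take
$$\gamma(\lambda)^2=\inf_{R>2|d|}\Big(2C^2RW(R)\lambda^{-2}+\int_{|t|>R}\rho W\,dt\Big).\qquad\square$$

**Lemma 3.** *Let $E$ be $\sigma$-thin, $\xi_1\in E$, and $b>0$. Then $E$ is covered by a finite or infinite sequence of nonempty thin sets $K_1=\{\xi_1\},K_2,\dots$, contained in $\overline E$, for which there are numbers $r_j\ge b$ with*
$$\xi\wedge\xi'\ge r_j>\xi\wedge\eta\qquad(\xi,\xi'\in K_j,\ \ \eta\in K_l,\ \ l<j).\tag{4}$$

*Proof of Lemma 3.* Cover $E$ by closed thin sets $F_1=\{\xi_1\},F_2,\dots$ contained in $\overline E$. Each open subset of $\partial T$ is a countable disjoint union of closed sets of the form $\{\xi:\xi(k)=p\}$. Hence each $F_k\setminus\bigcup_{l<k}F_l$ is a countable disjoint union of closed thin sets.

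List all the nonempty sets so obtained in one sequence, starting with $\{\xi_1\}$. Each is at a positive distance from the union of its predecessors. Split it into finitely many parts according to the value of $\xi(r)$, with $r\ge b$ sufficiently large. The resulting sequence satisfies (4). $\square$

*Proof of Theorem 1.* We may assume that $E$ has at least two points and that $f$ vanishes at distances greater than $b$ from $o$. Take the sets from Lemma 3.

*Step 1: reduction to countably many paths.* Put $s_1=0$. For $j>1$ and $\xi\in K_j$, put
$$s_j=\max\{\xi\wedge\eta:\ \eta\in K_1\cup\dots\cup K_{j-1}\}.$$
By (4), $s_j$ does not depend on $\xi$, and $s_j<r_j$. The sets
$$P_j=\{\xi(r):\ \xi\in K_j,\ r>s_j\}$$
are disjoint. Together with $o$, the first $j$ of them cover all rays from $K_1\cup\dots\cup K_j$. We leave $f$ unchanged outside $P=\bigcup_jP_j$ and work on $P$ from now on.

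Let $Y$ be the Hilbert space of functions $y$ on $P$ such that $y(\xi(r))=y_j(r)$ for all $\xi\in K_j$ and $r>s_j$, with the norm
$$|y|^2=\sum_j\int_{s_j}^\infty|y_j(r)|^2dr .$$
We have
$$|y|^2\le\|y\|^2=\sum_j\int_{s_j}^\infty|y_j(r)|^2N_{K_j}(r)\,dr,$$
where the right side may be infinite. Since $r_j\ge b$, we have $f\in Y$.

Define the *type* of the line from $\eta\in K_l$ to $\xi\in K_j$ as the triple $(l,j,c)$, where $c=\xi\wedge\eta$. There are at most countably many types; number them $n=1,2,\dots$.

For $y\in Y$, the function $r\mapsto y(\xi(r))$ is the same for all $\xi\in K_j$. Indeed, $(0,\infty)$ splits into finitely many intervals, independent of $y$ and $\xi$, on each of which this function equals a fixed one of $y_1,\dots,y_j$. Hence the path of $y$ along a line depends only on the type $n$ of the line. Denote this path by $A_ny$. The operator $A_n:Y\to L_2(\mathbf R)$ is bounded.

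*Step 2: a correction for one type.* Fix the type $(l,j,c)$ with number $n$, and put
$$a=\max(0,\,s_l-c,\,s_j-c),\qquad\chi=\mathbb I_{[-a,a]},\qquad W_n(t)=N_{K_l\cup K_j}(c+|t|).$$
The weight $W_n$ is admissible. If $l=j$, then $a=0$ by (4).

For $u\in L_2(\mathbf R)$, let $B_nu\in Y$ be the sum of the function $u(r-c)\mathbb I_{\{r>c+a\}}$ placed on $P_j$ and the function $u(c-r)\mathbb I_{\{r>c+a\}}$ placed on $P_l$. Then
$$|B_nu|\le\sqrt2\,\|u\|_2,\qquad \|B_nu\|\le\sqrt2\,\|u\|_{W_n},$$
and
$$A_nB_nu=\begin{cases}(1-\chi)u,&l\ne j,\\ u+u(-\,\cdot),&l=j.\end{cases}$$

Let $\Phi_n^\omega$ be the convolution operator associated with $W_n$ and $\delta$. The norm of $\chi\Phi_n^\omega$ on $L_2(\mathbf R)$ does not depend on $\omega$, and it is less than one. Indeed, this operator is Hilbert–Schmidt and so attains its norm. Norm one would give a nonzero band-limited function supported in $[-a,a]$.

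Thus the operators $R_n^\omega=(1-\chi\Phi_n^\omega)^{-1}$ are bounded uniformly in $\omega$. For $\omega>2\delta$, define a bounded operator on $Y$ by
$$Q_n^\omega=B_n\Phi_n^\omega R_n^\omega A_n .$$
We claim that
$$\mathcal FA_n(y-Q_n^\omega y)=0\quad\text{on }(\omega-\delta,\omega+\delta),\qquad y\in Y.\tag{5}$$
Put $x=A_ny$ and $z=R_n^\omega x$, so that $x=z-\chi\Phi_n^\omega z$. If $l\ne j$, the path in (5) is $z-\Phi_n^\omega z$, which has the required gap. If $l=j$, there is the additional term $-(\Phi_n^\omega z)(-\,\cdot)$. Its spectrum lies in $[-\omega-2\delta,-\omega+2\delta]$, away from the gap. This proves (5).

The function $z-x=\chi\Phi_n^\omega z=R_n^\omega\chi\Phi_n^\omega x$ is supported in $[-a,a]$ and has norm at most $C\|\Phi_n^\omega x\|_2$. Applying Lemma 2(a) to it, we obtain
$$\|Q_n^\omega y\|\le C_n\|\Phi_n^\omega A_ny\|_{W_n},\tag{6}$$
with $C_n$ independent of $\omega$. Since $A_nf$ has bounded support, Lemma 2(a) also shows that $\|Q_n^\omega f\|\to0$ as $\omega\to\infty$.

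*Step 3: interaction of two corrections.* We have $Q_k^\nu y=B_kg$, where $g$ has spectrum in $[\nu-2\delta,\nu+2\delta]$ and $\|g\|_2\le C_k'|y|$, uniformly in $\nu$. By Step 1, $A_nB_kg$ is a finite sum of terms $\mathbb I_I(t)g(\pm t+d)$. The intervals, signs and shifts depend only on $n$ and $k$.

Since $\omega+\nu\ge|\omega-\nu|$, estimate (6) and Lemma 2(b) give
$$\|Q_n^\omega Q_k^\nu y\|\le\gamma_{nk}(|\omega-\nu|)\,|y|\qquad\text{for }|\omega-\nu|>4\delta,$$
where $\gamma_{nk}$ tends to zero at infinity.

Let $0<\theta<1$. We can now choose $2\delta<\omega_1<\omega_2<\dots$ successively so that the operators $Q_n=Q_n^{\omega_n}$ satisfy
$$\|Q_nf\|\le\theta2^{-n},\qquad\|Q_nQ_ky\|\le\theta2^{-n-k}|y|\quad(n\ne k).\tag{7}$$

*Step 4: all types together.* Consider the finite words $w=(n_1,\dots,n_p)$ in which neighbouring letters are different, including the empty word. Define
$$\widehat f=\sum_w(-1)^pQ_{n_1}\cdots Q_{n_p}f.\tag{8}$$
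Group the operators in pairs from the left, and use (7) and $|y|\le\|y\|$. The $L_2(T)$ norms of the terms of length $2q$ sum to at most $\theta^q\|f\|$. For length $2q+1$, they sum to at most $\theta^{q+1}$. Hence (8) converges absolutely in both norms, and
$$\|\widehat f-f\|\le\frac\theta{1-\theta}\,(1+\|f\|)\le\varepsilon$$
for small $\theta$.

Fix $n$, and let $u_n\in Y$ be the part of (8) over the words that do not start with $n$. Prefixing $n$ to these words gives each remaining word exactly once. Therefore $\widehat f=u_n-Q_nu_n$. By (5), the path of $\widehat f$ along each line of type $n$ has the gap $(\omega_n-\delta,\omega_n+\delta)$. $\square$

For Theorem 2 we need Beurling's theorem. It is usually stated for finite measures, so we include a proof for $L_2(\mathbf R)$.

**Lemma 4.** *Let $x$ be degenerate with $\|x\|_2=1$, and let $\beta(r)=\|x\,\mathbb I_{(r,\infty)}\|_2$. Then*
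$$\int_1^\infty r^{-2}\log\frac1{\beta(r)}\,dr<\infty .$$

*Proof of Lemma 4.* By (U), $\beta>0$. After a modulation of $x$, we may assume that $0$ is a density point of the set $Z$ where $\mathcal Fx=0$. Let $\theta=\theta(y)$ be the harmonic measure of $Z$ at the point $iy$ of the upper half-plane. Then $\theta(y)\ge\alpha$ for $0<y\le1$ and some $\alpha\in(0,1)$.

The function
$$F_r(z)=\int_{-\infty}^re^{iz(r-t)}x(t)\,dt$$
belongs to $H^2$ of the upper half-plane. It satisfies $\int_{\mathbf R}|F_r|^2\le2\pi$ and $\int_Z|F_r|^2\le2\pi\beta(r)^2$. Bound $\log|F_r(iy)|^2$ by its Poisson integral, and apply Jensen's inequality on $Z$ and on its complement. Since the Poisson kernel is at most $1/(\pi y)$,
$$|F_r(iy)|^2\le\Big(\frac{2\beta(r)^2}{\theta y}\Big)^{\theta}\Big(\frac2{(1-\theta)y}\Big)^{1-\theta}\le\frac{4\beta(r)^{2\theta}}y .$$

Let $G(\zeta)=\int x(t)(\zeta-t)^{-1}dt$, and take $\zeta=2r\pm i$ with $r\ge1$. The part of the integral over $t>r$ has modulus at most $\sqrt\pi\,\beta(r)$. The part over $t<r$ equals
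$$\int_0^\infty e^{-y(\zeta-r)}F_r(iy)\,dy .$$
Splitting this integral at $y=1$, we obtain
$$|G(2r\pm i)|\le6\beta(r)^\alpha+2e^{-r}.$$

The function $G$ is bounded and analytic in the half-planes $\pm\operatorname{Im}\zeta\ge1$. It cannot vanish identically in both, because $G(s-iy)-G(s+iy)$ is a nonzero multiple of the Poisson integral of $x$. Hence its logarithmic integral converges on one of the two boundary lines. With $M(r)=\alpha\log(1/\beta(r))$, this gives
$$\int_1^\infty r^{-2}\min(M(r),r)\,dr<\infty .$$
Since $M$ is nondecreasing, $M(r)\ge r$ implies that $[r,2r]$ contributes at least $1/2$ to this integral. Thus $M(r)<r$ for all large $r$, and the lemma follows. $\square$

*Proof of Theorem 2.* Fix one of the countably many possible values $c$ of $\xi\wedge\eta$. The corresponding paths $f_{\eta,\xi}$ coincide for $t<0$. If two of them are different, then (U), applied to their difference, shows that the zero sets of their transforms intersect in a null set. A family of sets of positive measure in $\mathbf R$ with null pairwise intersections is at most countable. So there are at most countably many different degenerate paths.

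Let $x\ne0$ be one of them, and let
$$K=\{\xi:\ \xi\wedge\eta=c,\ \ f_{\eta,\xi}=x\}.$$
For $r>c$, there are $N_K(r)$ rays from $K$ that are disjoint beyond distance $r$. Hence
$$N_K(r)\int_{r-c}^\infty|x(t)|^2dt\le\|f\|^2 .$$
By Lemma 4, $K$ is thin. The set in the theorem is a countable union of such sets. $\square$

*Proof of Corollary 1.* Statement 1 is Theorem 1 with $E=\partial T$. For statement 2, let $f$ be degenerate along all lines from $\eta$. By Theorem 2, $f_{\eta,\xi}=0$ for some $\xi$. Then every path from $\eta$ vanishes on a half-line, and so is zero by (U). The lines from $\eta$ cover $T$, since $T$ has no leaves. $\square$

Below, $\phi_\delta$ denotes the function from Lemma 1 for $W(t)=\exp(|t|^{2/3})$. For $a>0$, put
$$h_a(t)=\sum_{k\ge0}\frac{a^{k+1}t^k}{k!\,(k+1)!},\qquad w_a(t)=\exp\big(3\sqrt{at_+}\big).$$
For $t>0$, we have
$$0<h_a(t)\le ae^{2\sqrt{at}},\qquad h_a(-t)=\sqrt{a/t}\;J_1(2\sqrt{at}),\tag{9}$$
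where $J_1$ is the Bessel function. Thus $h_a(-t)=O(t^{-3/4})$ as $t\to\infty$, and $h_a/w_a\in L_2(\mathbf R)$.

**Lemma 5.** *If $xw_a\in L_2(\mathbf R)$ and $\omega$ belongs to a spectrum gap of $x$, then*
$$\int x(t)h_a(t)e^{-i\omega t}dt=0 .$$

*Proof of Lemma 5.* We may take $\omega=0$. Choose $\delta$ so small that $\phi_\delta*x=0$. Since $\mathcal F\phi_\delta=1$ near zero, $\int\phi_\delta(s)(t+s)^kds=t^k$ for all $k\ge0$. Summing the power series, with the integrable majorant $|\phi_\delta(s)|h_a(|t|+|s|)$, gives $\int\phi_\delta(s)h_a(t+s)\,ds=h_a(t)$. Therefore
$$\int xh_a\,dt=\iint x(t)\phi_\delta(s)h_a(t+s)\,ds\,dt=\int(\phi_\delta*x)\,h_a\,dt=0 .$$
The double integral converges absolutely. Indeed, $w_a(t+s)\le w_a(t)w_a(s)$, so it is dominated by $\|\phi_\delta w_a\|_1\|xw_a\|_2\|h_a/w_a\|_2$. $\square$

*Proof of Theorem 3.* For $x\in L_2(N)$, let $x^T$ be the function on $T$ whose path along every branch is $x$. Then $\|x^T\|=\|x\|_N$.

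*Statement 1.* It suffices to approximate a function $f$ with bounded support. It has finitely many different paths $x_1,\dots,x_m$. Choose different points $\omega_1,\dots,\omega_m\in J$. We consider only $\delta$ so small that the intervals $[\omega_d-2\delta,\omega_d+2\delta]$ are disjoint, and we define $\Phi^\omega$ using $\phi_\delta$.

By Lemma 2(a), $g=\sum_d\Phi^{\omega_d}x_d$ belongs to $L_2(N)$. Let $\mathcal Z$ be the space of $z\in L_2(N)$ such that $\mathcal Fz$ vanishes near each $\omega_d$. For $z\in\mathcal Z$, the function $f-(g-z)^T$ has paths $x_d-g+z$, with a gap around $\omega_d$. So it is enough to prove that $\mathcal Z$ is dense in $L_2(N)$.

Let $h\in L_2(1/N)$ satisfy $\int hz\,dt=0$ for all $z\in\mathcal Z$. Define entire functions
$$H_d(\zeta)=\int h(s)e^{i\omega_ds}\phi_\delta(s-\zeta)\,ds .$$
They do not depend on $\delta$, because $e^{i\omega_ds}(\phi_\delta-\phi_{\delta'})(s-t)$ belongs to $\mathcal Z$ for real $t$. Also, $u-\sum_d\Phi^{\omega_d}u\in\mathcal Z$ for each $u\in L_2(\mathbf R)$ with bounded support. It follows that
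$$h(t)=\sum_de^{-i\omega_dt}H_d(t)\quad\text{a.e.}\tag{10}$$

For each $\kappa>0$, we have $N(s)\le C_\kappa\exp\big(2\kappa\sqrt{t_+}+2\kappa\sqrt{|s-t|}\big)$. By (2) and the Cauchy–Schwarz inequality,
$$|H_d(t+iy)|\le C_{\delta,\kappa}\exp\big(2\delta|y|+\kappa\sqrt{t_+}\big).$$
Thus $H_d$ has zero exponential type and is bounded on the negative half-line.

By the Phragmén–Lindelöf principle, a function of zero exponential type in a half-plane, continuous up to the boundary and bounded there, is bounded. Apply this to $H_d(\zeta)e^{-\kappa\sqrt\zeta}$ in the upper and lower half-planes, with $\operatorname{Re}\sqrt\zeta\ge0$. We obtain $|H_d(\zeta)|\le C_\kappa e^{\kappa\sqrt{|\zeta|}}$ for every $\kappa>0$.

Hence $H_d(-\zeta^2)$ has zero exponential type and is bounded on $\mathbf R$, so it is constant. By (10), $h$ is a trigonometric polynomial. It is square integrable on $(-\infty,0)$, and so $h=0$.

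*Statement 2.* Choose $a\in(0,1/2]$ so small that $w_a^2\le CN$. Let $x^0(t)=e^t\mathbb I_{\{t<0\}}$, and let $f$ be any function allowed in the definition of $D(\Omega)$. By (1), there is a branch $\xi$ with $\|f_\xi-x^0\|_N\le\|f-f^0\|$. Take $\omega\in[-\Omega,\Omega]$ in a gap of $f_\xi$.

Termwise integration gives
$$\int x^0(t)h_a(t)e^{-i\omega t}dt=1-\exp\Big(-\frac a{1-i\omega}\Big).$$
Since $|1-e^{-u}|\ge|u|/2$ for $|u|\le1/2$, Lemma 5 yields
$$\frac a{2(1+\Omega)}\le\Big|\int(x^0-f_\xi)\,h_a\,e^{-i\omega t}dt\Big|\le\sqrt C\,\|h_a/w_a\|_2\,\|f-f^0\| .$$
This is the lower bound.

If $\Xi$ is thin, apply Lemma 1 with $W(t)=N(|t|)$ and $\delta=1$, and put $g=\Phi^\Omega x^0$. Every path of $f^0-g^T$ has the gap $(\Omega-1,\Omega+1)$. Integration by parts gives
$$|g(t)|\le\frac1{|1-i\Omega|}\Big(|\phi(t)|+\int_0^\infty e^{-u}|\phi'(t+u)|\,du\Big).$$
Since $N$ is nondecreasing, $\|g\|_N\le(\|\phi\|_N+\|\phi'\|_N)/|1-i\Omega|$. This is the upper bound. $\square$

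*Proof of Theorem 4. Statement 1.* We may assume that $f$ vanishes at distances greater than $b$ from $o$. Apply Lemma 3 to the closed set $\Xi$, and put $L_j=K_1\cup\dots\cup K_j$.

Change $f$ on the branch $\xi_1$ by cutting its spectrum to $[-\Omega,\Omega]$. For large $\Omega$, the resulting function $f^1$ satisfies $\|f^1-f\|\le\varepsilon/2$. Choose $\tau\in(0,\pi/\Omega)$ and disjoint intervals
$$[\lambda_j-2\delta_j,\ \lambda_j+2\delta_j]\subset(\Omega,\pi/\tau),\qquad \delta_j>0,\quad j\ge2.$$

Suppose that $f^{j-1}$ has been constructed and differs from $f$ only on the branches from $L_{j-1}$. By (4), it has the same path $x_j$ along all branches from $K_j$, and $x_j=0$ on $(r_j,\infty)$. Use Lemma 1 with $W(t)=N_{L_j}(|t|)$ and $\delta=\delta_j$, and put
$$g_j=\Phi^{\omega_j}x_j,\qquad\omega_j\in\lambda_j+(2\pi/\tau)\mathbf Z .$$
Obtain $f^j$ from $f^{j-1}$ by subtracting $g_j(t)$ at each point with time coordinate $t$ in the union of the branches from $L_j$. By Lemma 2(a), we can take $\omega_j$ so large that $\|f^j-f^{j-1}\|\le\varepsilon2^{-j}$.

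The limit $\widehat f$ is within $\varepsilon$ of $f$, and
$$\widehat f_{\xi_1}=f^1_{\xi_1}-\sum_{k\ge2}g_k,\qquad\widehat f_\xi=x_j-\sum_{k\ge j}g_k\quad(\xi\in K_j,\ j\ge2).$$
Hence $\widehat f\in V$ if we set
$$S=[-\Omega,\Omega]\cup\bigcup_{j\ge2}[\omega_j-2\delta_j,\ \omega_j+2\delta_j],$$
$J_{\xi_1}=(-\pi/\tau,-\Omega)$, and $J_\xi=(\omega_j-\delta_j,\omega_j+\delta_j)$ for $\xi\in K_j$, $j\ge2$.

Let $g\in V$. Then $\mathcal Fg_{\xi_1}$ is integrable, so $g_{\xi_1}$ is continuous. Reduction modulo $2\pi/\tau$ maps $S$ one-to-one into $[-\Omega,\pi/\tau)$. Thus the periodization of $\mathcal Fg_{\xi_1}$ is square integrable on the circle and vanishes on an arc. Up to a constant factor, its Fourier coefficients are the samples $g_{\xi_1}(\tau k)$.

If these samples vanish for $k<s$, the periodization is zero, by the uniqueness theorem for $H^2$ of the disc. Then $g_{\xi_1}=0$, and $g=0$ by (U). Since $V$ is linear, statement 1 follows.

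*Statement 2.* Let $T^*$ be the part $t\ge0$ of the binary tree with $t_n=n^{3/2}$. Its set of ends is thin, and its growth function satisfies $N^*(t)\ge2^{t^{2/3}-1}$. Take a copy of $\mathbf R$, called the branch $\xi_0$, and attach $m_j$ copies of $T^*$ at each point $j=1,2,\dots$. For any positive integers $m_j$, this is a rooted tree with $\sigma$-thin $\Xi$. We now choose these integers.

Let $\mathcal H$ be the linear span of the functions $h_a$, $a>0$. Their restrictions are dense in $L_2(-\infty,0)$. To see this, identify $u\in L_2(-\infty,0)$ with the radial function $u(-|v|^2)$ in $L_2(\mathbf R^2)$. By (9), $4\pi h_a(-|v|^2)$ is the Fourier transform of the indicator of the disc of radius $2\sqrt a$ centred at zero. These indicators span a dense subspace of the radial functions.

Let $\{u_k\}$ be dense in $L_2(\mathbf R)$. For each $j$, the functions
$$t\mapsto e^{i\omega t}u_k(t+j),\qquad|\omega|\le j,\quad k\le j,$$
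form a compact subset of $L_2(-\infty,0)$. Choose a finite set $\mathcal H_j\subset\mathcal H$ whose restrictions form a $1/j$-net for it. Then choose $m_j$ so large that
$$\int_0^\infty\frac{|h(t)|^2}{N^*(t)}\,dt\le\frac{m_j}{j^2},\qquad h\in\mathcal H_j.\tag{11}$$

Suppose that $\|f\|\le1$, that every $f_\xi$ has a gap, and that one path has spectrum in $[-\Omega,\Omega]$. By (U), any path with a gap outside this band equals the band-limited path. Hence every path has a gap meeting $[-\Omega-1,\Omega+1]$.

Let $j\ge\Omega+1$. One of the copies of $T^*$ attached at $j$ carries energy at most $1/m_j$. By (1), there is a branch $\xi$ through this copy such that $x(t)=f_\xi(t+j)$ satisfies
$$\int_0^\infty|x|^2N^*dt\le1/m_j .$$
Take $\omega\in[-j,j]$ in a gap of $x$. Lemma 5 applies for every $a>0$. Together with (11), it gives
$$\Big|\int_{-\infty}^0x\,h\,e^{-i\omega t}dt\Big|=\Big|\int_0^\infty x\,h\,e^{-i\omega t}dt\Big|\le\frac1j,\qquad h\in\mathcal H_j .$$
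For $t<0$, we have $x(t)=f_{\xi_0}(t+j)$. By the choice of $\mathcal H_j$,
$$\Big|\int_{-\infty}^jf_{\xi_0}(t)u_k(t)\,dt\Big|\le\frac2j,\qquad k\le j .$$
Letting $j\to\infty$, we obtain $f_{\xi_0}=0$. Thus $f$ vanishes on the root, and $f=0$ by (U). $\square$

## 5 Conclusions and future research

For functions of finite energy on locally finite trees without leaves, the $L_2$ density theorem of [3] extends exactly to the trees with a $\sigma$-thin set of ends. On every other such tree, only the zero function is degenerate along all lines from an end. For rooted trees in this class, approximation by functions recoverable from root samples extends as well. Two features of the finite case can be lost within the class: the free choice of gap positions and the presence of a band-limited branch.

Some questions remain open. Theorem 3 does not cover trees for which $t^{-1/2}\log N(t)$ has lower limit zero and a positive upper limit, and its lower bound assumes symmetry. We have not characterized the trees that admit a band-limited branch. Uniform approximation by continuous functions of finite energy, and infinite graphs with cycles, also require further study.
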